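# Conditional Supervision Complexity and Sharper Generalization Bounds for Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

The supervision complexity $\mathbf Y^\top K^{-1}\mathbf Y$, multiplied by a measure of the size of the kernel, bounds the error of a kernel student. We show that both factors can be replaced by what remains of them after conditioning on part of the training set. The complexity is replaced by its increment, and the kernel diagonal by conditional variances. The resulting margin bound is computable from the sample, holds for every distribution and number of classes, and applies to the student trained on all the data. Up to an absolute constant, it contains the theorems of Harutyunyan et al. (2023) and the tight halfspace bound of Larsen and Schalburg (2025). In the binary case its dependence on the variances is optimal. For smooth teachers it improves the certified rate from $n^{-1/3}$ to $\tilde O(n^{-2/3})$ with any bounded kernel. For ReLU neural tangent kernels with noisy labels, it is tight up to logarithms where both earlier bounds are vacuous.

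## 1 Introduction

Knowledge distillation trains a student on the predictions of a teacher (Hinton et al., 2015). Harutyunyan et al. (2023) explain its benefit through the *supervision complexity* $S=\mathbf Y^\top K^{-1}\mathbf Y$, where $\mathbf Y$ lists the $n$ targets and $K$ is the student's kernel matrix. Their main theorem states that, with probability $1-\delta$, a regularized binary kernel classifier satisfies

$$
\operatorname{err}(f^*)\le \widehat L_\gamma(f^*)+\frac{(2\sqrt S+2)\sqrt{\operatorname{Tr}K}}{\gamma n}+3\sqrt{\frac{\ln(2M_0/\delta)}{2n}}. \tag{1}
$$

Here $\widehat L_\gamma$ is the empirical ramp loss at margin $\gamma$, $\kappa=\sup_xk(x,x)$, and $M_0=\lceil\gamma\sqrt n/(2\sqrt\kappa)\rceil$.

Faster rates follow from margin bounds for halfspaces. The sharpest is due to Larsen and Schalburg (2025). Let $q=\kappa\|f\|_{\mathcal H}^2/\gamma^2\in[1,n]$, and let $L$ be the fraction of training margins at most $\gamma$. Then

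$$
\operatorname{err}(f)\le L+C\left(\sqrt{L\,\frac{q\ln(e/L)+\ln(e/\delta)}{n}}+\frac{q\ln(en/q)+\ln(e/\delta)}{n}\right). \tag{2}
$$

This is optimal as a function of $q,L,n,\delta$, so further progress must use more information about the sample. Three questions suggest where to look.

- *Why pay for the whole kernel?* Both bounds measure an input by $k(x,x)$, even when other examples almost determine the prediction at $x$.
- *Why pay for all of the supervision?* The complexity $S$ never decreases with $n$. It continues to count structure that the student learned from the first few examples.
- *What is the price of many classes?* The multiclass version of (1) has an explicit factor equal to the number of classes.

We address these questions by conditioning on the first $m$ examples. Our main result (§2, Theorems 3 and 5) charges only for the complexity added by the remaining examples, and measures those examples by their conditional variances. The split is used only in the analysis. The result has the following consequences.

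- *One inequality contains the earlier ones.* Taking $m=0$ recovers (1), its multiclass version, and (2), up to an absolute constant (Corollary 6).
- *Smooth teachers have vanishing complexity.* Their conditional complexity is $O(1/n)$, although $S$ stays bounded away from zero. This doubles the exponent of the rate given by (2) (§3).
- *The gain can be the difference between a vacuous and a nearly tight bound.* We prove this for the neural tangent kernel (NTK) of ReLU networks (§4).

**Problem setting.** Let $(X_i,Y_i)_{i\le n}$ be i.i.d. copies of $(X,Y)\in\mathcal X\times\mathbb R^d$. The case $d=1$ is binary classification, where a target $y$ has class $c(y)=\operatorname{sign}(y)\in\{\pm1\}$. For $d\ge2$, the class is the index of the largest coordinate. Ties are broken by a fixed rule. The margin of a prediction $u$ is

$$
\rho(u,y)=c(y)u\quad(d=1),\qquad \rho(u,y)=u_{c(y)}-\max_{j\ne c(y)}u_j\quad(d\ge2),
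$$

and $\operatorname{err}(f)=\mathbb P(\rho(f(X),Y)\le0)$. The kernel $k:\mathcal X^2\to\mathbb R^{d\times d}$ is measurable and positive semidefinite, with a separable reproducing kernel Hilbert space (RKHS) $\mathcal H$. It need not be bounded.

## 2 Conditional supervision complexity and generalization

We first define the conditional quantities and state the binary theorem. We then turn to several classes and to neural networks. Proofs are in Appendix A.

### 2.1 Conditional complexity controls kernel machine generalization

Fix $0\le m<n$ and a ridge $\mu\ge0$, and put $N=n-m$. Let $K_j$ and $\mathbf Y_j$ be the kernel matrix and the stacked targets of the first $j$ examples. When $\mu=0$, we assume that the matrices being inverted are almost surely invertible.

**Definition 1 (Conditional supervision complexity).** Let $S_j=\mathbf Y_j^\top(K_j+\mu I)^{-1}\mathbf Y_j$, with $S_0=0$. The *conditional supervision complexity* is $S_n-S_m$. The *conditional variance* at $x$ is

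$$
V(x)=k(x,x)-k(x,X_{1:m})(K_m+\mu I)^{-1}k(X_{1:m},x).
$$

The *conditional complexity of a function* $f\in\mathcal H$ is

$$
\Delta(f)=\|f\|_{\mathcal H}^2+\frac1\mu\sum_{i\le m}\|f(X_i)-Y_i\|_2^2-S_m .
$$

For $\mu=0$, the middle term is $0$ if $f$ fits the first $m$ targets and $+\infty$ otherwise.

For $m=0$ we have $V(x)=k(x,x)$ and $\Delta(f)=\|f\|^2_{\mathcal H}$. The next proposition relates $\Delta$ to the targets for the students considered by Harutyunyan et al., namely

$$
f^*\in\operatorname*{argmin}_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\ell(f(X_i),Y_i)+\frac\lambda2\|f\|_{\mathcal H}^2,\qquad\lambda>0. \tag{3}
$$

**Proposition 2.**

(a) If $\ell$ is the squared Euclidean loss and $\mu=n\lambda/2$, then $\Delta(f^*)\le S_n-S_m$. For the minimum-norm interpolant and $\mu=0$, equality holds.

(b) If $K$ is invertible, $\ell\ge0$ and $\ell(y,y)=0$, then every solution of (3) satisfies
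$$\Delta(f^*)\le S-S_m+\mu^{-1}\sum_{i\le m}\|f^*(X_i)-Y_i\|_2^2.$$

Let $\phi_\gamma(s)=\min\{1,\max\{0,1-s/\gamma\}\}$. For $d=1$, write

$$
\widehat L_\gamma(f)=\frac1N\sum_{i>m}\phi_\gamma\big(\rho(f(X_i),Y_i)\big),\qquad v_i=V(X_i).
$$

We use the convention $e^{-s/0}=0$ for $s>0$.

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $d=1$, and fix $m$, $\mu$, $\gamma>0$, $\theta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $f\in\mathcal H$ and all $t>0$,

$$
\operatorname{err}(f)\le(1+\theta)\widehat L_\gamma(f)+\frac CN\left[\frac{t\,\Delta(f)}{\gamma^2}+\sum_{i>m}\min\Big\{1,\frac{v_i}t\Big\}e^{-\theta t/v_i}+\frac{\ln(2/\delta)}{\theta}\right]. \tag{4}
$$

To interpret the bound, take the minimum-norm interpolant, $m=\lfloor n/2\rfloor$ and $\theta=1$. The sum is a soft count of the examples whose conditional variance exceeds $t$. So $t$ need only be somewhat larger than most of the $v_i$, and

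$$
\frac{\kappa\,S}{\gamma^2n}\ \text{ in (2)}\qquad\text{is replaced by}\qquad\frac{t\,(S_n-S_m)}{\gamma^2n}.
$$

Both factors can be smaller by a power of $n$. For even $n$, averaging (4) over the two orderings of the halves restores the margin loss of the full sample.

**Complexity under uninformative features.** If $K$ is diagonal, then $v_i=k(X_i,X_i)$, and $S_n-S_m$ is the complexity of the last $N$ targets on their own. As expected, conditioning gains nothing.

**Complexity under a dominant easy feature.** Add a constant $M$ to the kernel, which amounts to penalizing the bias less. As $M\to\infty$, both $\kappa$ and $\operatorname{Tr}K$ diverge. For $\mu=0$ and $m\ge1$, however, $V(x)\le k(x,x)-2k(x,X_1)+k(X_1,X_1)$, which does not depend on $M$.

The way the variances enter (4) cannot be improved. This holds separately for each distribution of variances and each level of complexity.

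**Proposition 4.** Let $\nu$ be a finitely supported distribution on $(0,\infty)$, let $r>0$, and put

$$
\varepsilon^*=\inf_{t>0}\Big\{tr+\int\min\{1,v/t\}\,e^{-t/v}\,d\nu(v)\Big\}.
$$

Take $m=0$. For every $n$ there are a scalar kernel and a distribution with $V(X)\sim\nu$ such that, with probability tending to one, some $f\in\mathcal H$ has $\widehat L_1(f)=0$, $\Delta(f)\le rn$ and $\operatorname{err}(f)\ge\varepsilon^*/5$.

This lower bound concerns guarantees that hold for all $f$, as (4) does. Near-tightness for the minimum-norm interpolant itself is shown in §4.

### 2.2 Extensions: multiclass classification and neural networks

**Extension to multiclass classification.** For $d\ge2$, let $\widehat L_\gamma(f)$ be the fraction of indices $i>m$ with $\rho(f(X_i),Y_i)\le\gamma$. For any $d$, define

$$
\omega_t(x)=\min\Big\{1,\frac{\operatorname{Tr}V(x)}t\Big\}\cdot\min\Big\{1,\sum_{j=1}^de^{-\theta t/V(x)_{jj}}\Big\}.
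$$

For $d=1$ this is the summand in (4).

**Theorem 5.** There is an absolute constant $C$, independent of $d$, with the following property. Let $d\ge2$ and fix $m,\mu,\gamma,\theta,\delta$ as in Theorem 3. With probability at least $1-\delta$, for all $f\in\mathcal H$ and all $t>0$,

$$
\operatorname{err}(f)\le(1+\theta)\widehat L_\gamma(f)+\frac CN\left[\frac{t\,\Delta(f)}{\gamma^2}+\sum_{i>m}\omega_t(X_i)+\frac{\ln(2/\delta)}\theta\right]. \tag{5}
$$

Two choices of $\theta$ and $t$ give conditional versions of (1) and (2).

**Corollary 6.** Let $d\ge1$ and fix $m,\mu,\gamma,\delta$. Each of the following holds with probability at least $1-\delta$ for all $f\in\mathcal H$, with $C$ an absolute constant.

(a) The trace form:
$$
\operatorname{err}(f)\le\widehat L_\gamma(f)+C\,\frac{\sqrt{\Delta(f)\sum_{i>m}\operatorname{Tr}V(X_i)}}{\gamma N}+C\sqrt{\frac{\ln(2/\delta)}N}.
$$

(b) The fast-rate form: let $\hat\kappa>0$ bound all $V(X_i)_{jj}$ with $i>m$. Suppose that $q=\max\{1,\hat\kappa\Delta(f)/\gamma^2\}\le N$, and put $\bar L=\max\{\widehat L_\gamma(f),q/N\}$. Then
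$$
\operatorname{err}(f)\le\widehat L_\gamma(f)+C\big(\sqrt{\bar L\varepsilon}+\varepsilon\big),\qquad \varepsilon=\frac{q\ln(ed/\bar L)+\ln(2/\delta)}N .
$$

At $m=0$, part (a) and Proposition 2(b) give Theorems 3 and 4 of Harutyunyan et al. up to the constant, without $\kappa$, $M_0$ or the factor $d$. This special case also follows from Maurer (2016). At $m=0$ and $d=1$, part (b) gives (2).

**Relation to the spectrum.** Let $d_\mu=\operatorname{Tr}[K(K+\mu I)^{-1}]$ be the effective dimension. For $\mu>0$ and $i>m$,

$$
\mathbb E\,\omega_\mu(X_i)\le \frac{2\,\mathbb E\,d_\mu}{m+1}. \tag{6}
$$

With $t=\mu$ and $m=\lfloor n/2\rfloor$, the complexity terms for an interpolating or ridge student are therefore at most of order $(\mu S/\gamma^2+d_\mu)/n$ in expectation. Section 4 shows that this relaxation can lose a square root.

**Implications for neural classifiers.** The proofs condition on the first $m$ examples and allow an arbitrary offset. They therefore cover a linearized network, that is, a base network plus an element of the RKHS of its NTK. In that case $\Delta$ is computed from the residual targets. The base network and its NTK may themselves have been trained on the first $m$ examples.

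## 3 Knowledge distillation: a conditional complexity lens

We now apply the bound to teacher-generated targets. Let $g:\mathcal X\to\mathbb R$ be a fixed teacher logit and $\tau>0$ a temperature. The student is trained on $Y_i=y(X_i)$, where $y=\tanh(g/(2\tau))$. The true label is $Y^*\in\{\pm1\}$.

### 3.1 Trade-off between teacher accuracy, margin, and conditional complexity

**Proposition 7.** In the setting of Theorem 3, let $f^*$ be either student of Proposition 2(a). With probability at least $1-\delta$,

$$
\begin{aligned}
\underbrace{\mathbb P(Y^*f^*(X)\le0)}_{\text{student risk}}\le{}&\underbrace{\mathbb P(Y^*g(X)\le0)}_{\text{teacher risk}}+\underbrace{(1+\theta)\widehat L_\gamma(f^*)}_{\text{margin loss}}\\
&+\underbrace{\frac CN\inf_{t>0}\Big[\frac{t(S_n-S_m)}{\gamma^2}+\sum_{i>m}\omega_t(X_i)\Big]}_{\text{conditional complexity of the teacher}}+\frac{C\ln(2/\delta)}{\theta N}.
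\end{aligned}
$$

Thus a teacher with large $S$ can still be certified as easy to imitate, provided that little of its complexity comes from the last $N$ examples.

### 3.2 From bounded to vanishing complexity

For the rest of this section, let $\mu=0$ and let $f^*$ be the minimum-norm interpolant. If $y\in\mathcal H$, then $S_j$ is nondecreasing and bounded by $\|y\|_{\mathcal H}^2$, so $S_n-S_{\lfloor n/2\rfloor}\to0$. For smoother teachers we obtain a rate. Write $V_l$ for the conditional variance given the first $l$ inputs.

**Proposition 8.** Suppose that $y(x)=\mathbb E[u(X)k(X,x)]$, where $\mathbb E[u(X)^2k(X,X)]<\infty$. For $0\le l<m$ and $X$ independent of the sample,

$$
\mathbb E[S_n-S_m]\le\frac{\mathbb E[u(X)^2V_l(X)]}{m-l}.
$$

Soft targets are close to zero near the decision boundary, so $\gamma$ must shrink with $n$. A smaller complexity lets it shrink faster.

**Corollary 9.** Suppose in addition that $\kappa<\infty$ and that $\mathbb P(|Y|\le\gamma)\asymp\gamma$ for $\gamma\in(0,1]$. Fix $\delta$. For large $n$, with probability at least $0.9$:

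- the bound (1) is $\Omega(n^{-1/4})$ for every $\gamma$;
- the bound (2) is $\Omega(n^{-1/3})$ for every $\gamma$;
- the bound (4) is $O\big((\ln n)^{1/3}n^{-2/3}\big)$ for a deterministic choice of its parameters.

These assumptions serve only to evaluate the bounds. The validity of (4) does not depend on them.

## 4 Results for ReLU neural tangent kernels

We next compare the bounds analytically in a setting where the conditional variances also vanish.

### 4.1 Setup

Let $X$ be uniform on the sphere $\mathbb S^p\subset\mathbb R^{p+1}$, with $p\ge2$. Let $k$ be a rotation-invariant kernel with the same RKHS as the Laplace kernel $e^{-\|x-x'\|}$ on the sphere. This includes the NTK of a fully connected ReLU network with biases, at any depth (Geifman et al., 2020; Chen and Xu, 2021, Theorem 1). The student is the minimum-norm interpolant. Writing $X^{(1)}$ for the first coordinate, we consider two kinds of targets.

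- *Soft targets:* $Y=\tanh(X^{(1)}/(2\tau))$.
- *Noisy hard labels:* $Y=\operatorname{sign}(X^{(1)})$, flipped independently with probability $\eta\in[n^{-1/p},1/2]$.

### 4.2 Results and discussion

**Proposition 10.** Fix $p,k,\tau,\delta$. For either kind of target and large $n$, the estimates below hold with probability at least $0.9$, with constants independent of $n$ and $\eta$. The lower estimates hold for every $\gamma$. The upper estimates use $m=\lfloor n/2\rfloor$, $\mu=0$, $\theta=1$ and deterministic $\gamma,t$.

| Targets | Bound (1) | Bound (2) | Bound (4) |
|---|---|---|---|
| Soft | $\Omega(n^{-1/4})$ | $\Omega(n^{-1/3})$ | $O\big((n^{-2}\ln n)^{(p+1)/(3p)}\big)$ |
| Noisy hard | $\Omega(1)$ | $\Omega(1)$ | $O\big(\eta\ln^{1+1/p}(1/\eta)\big)$ |

For noisy hard labels, moreover, $\inf_{\mu>0}(\mu S+d_\mu)/n=\Omega(\sqrt\eta)$.

**Tightness.** With noisy labels, every classifier has $\operatorname{err}(f)\ge\eta$. The bound (4) is therefore within a factor $O(\ln^{1+1/p}(1/\eta))$ of the student's true error. For $\eta=n^{-a}$ with $0<a<1/p$, it decays polynomially, while (1) and (2) are vacuous.

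**The benefit of soft targets.** On $\mathbb S^2$, the bound for soft targets is $O(\sqrt{\ln n}/n)$. This is almost as small as its confidence term, although the teacher has no positive margin.

## 5 Related work

**Supervision complexity.** Arora et al. (2019) bounded the error of wide two-layer networks through $\mathbf Y^\top K^{-1}\mathbf Y$. Harutyunyan et al. (2023) treated general kernel classifiers and distillation. Belkin et al. (2018) argued that norm-based bounds fail under label noise. Bernstein et al. (2021) gave a PAC-Bayes bound for interpolation involving $\det(K)^{1/n}$. Its explicit complexity term is at least a constant multiple of $n$, so that bound does not tend to zero.

**Margin bounds.** Gaussian perturbation of a linear classifier goes back to Langford and Shawe-Taylor (2002) and McAllester (2003). McAllester (2007) used it to obtain logarithmic dependence on the number of labels. We take from Larsen and Schalburg (2025) the idea of writing the loss as a randomized part plus a remainder with a small Lipschitz constant. Proposition 4 uses unseen points of the domain, as do the lower bounds of Grønlund et al. (2020). Hanneke and Kontorovich (2026) give a logarithm-free bound for the hard-margin SVM, still in terms of the full radius and norm.

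**Conditioning.** Learning a PAC-Bayes prior on part of the sample is due to Ambroladze et al. (2006). Our prior is a rescaled Gaussian process posterior, whose small covariance makes the passage to a deterministic classifier cheap.

Bounding interpolation error by a residual norm times a conditional standard deviation is classical (Golomb and Weinberger, 1959). Liang and Recht (2023) use the increments $S_j-S_{j-1}$ to bound the expected error at the best sample size, or of an averaged predictor. Raginsky and Recht (2026) use the norm increment to bound the loss, on a second sample, of the interpolant of a first sample. These are the closest precedents for Definition 1. Our theorems bound the population error of the final student with high probability, and hold uniformly over $\mathcal H$.

**Localization.** Local Rademacher complexities give spectral bounds (Bartlett et al., 2005). Koehler et al. (2021) obtain sharp bounds for interpolators with Gaussian features, in terms of the population covariance. Our bound needs neither a feature model nor population quantities.

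## 6 Conclusion and future work

The error of a kernel student is controlled by the supervision complexity and kernel variance that remain after conditioning on part of its training set. This gives one inequality that contains the trace bound and the tight halfspace bound, and improves on both by powers of $n$ in natural distillation problems.

We have not optimized the absolute constant, and we make no claim about numerical tightness on real data. Two further questions are whether a residual term other than the squared one gives better bounds for cross-entropy students, and whether conditioning repeatedly yields guarantees for online distillation.

## Appendix A. Proofs

We write $z=(x,y)$, $P$ for expectation over a fresh example, and $\widehat P$ for the average over the last $N$ examples. The constants $c,C>0$ may change from line to line. We use three published inequalities.

**(F1)** (Bartlett et al., 2005, Theorem 2.1 with $\alpha=1$.) Let $\mathcal R$ be a countable class of $[-1,1]$-valued functions with variances at most $B$. Let $\mathfrak R=\mathbb E\sup_{r\in\mathcal R}N^{-1}\sum_i\epsilon_ir(Z_i)$, where the $\epsilon_i$ are independent uniform signs. With probability at least $1-e^{-\beta}$,

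$$
\sup_{r\in\mathcal R}(P-\widehat P)r\le4\mathfrak R+\sqrt{2B\beta/N}+8\beta/(3N).
$$

**(F2)** (Maurer, 2016.) Suppose that real functions $a_i$ and vector-valued functions $b_i$ on a countable set satisfy $|a_i(w)-a_i(w')|\le\|b_i(w)-b_i(w')\|_2$. Then

$$
\mathbb E\sup_w\sum_i\epsilon_ia_i(w)\le\sqrt2\,\mathbb E\sup_w\sum_{i,j}\epsilon_{ij}b_i(w)_j .
$$

**(F3)** (Donsker–Varadhan.) For probability measures $\pi',\pi$ and bounded $Z$,
$$\mathbb E_{\pi'}Z\le\mathrm{KL}(\pi'\|\pi)+\ln\mathbb E_\pi e^Z.$$

Whenever we use (F1) or (F2), the functions are continuous in a parameter from a separable space, so a countable dense subset suffices.

### A.1 Reparametrization and proof of Proposition 2

**Lemma 11.** There are a function $f_0$ and bounded linear maps $\Phi(x):\mathcal H\to\mathbb R^d$, depending only on the first $m$ examples, with two properties. First, $\Phi(x)\Phi(x)^*=V(x)$. Second, every $f$ with $\Delta(f)<\infty$ has the form

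$$
f(x)=f_w(x):=f_0(x)+\Phi(x)w,\qquad\|w\|^2=\Delta(f).
$$

*Proof.* Let $E:\mathcal H\to\mathbb R^{md}$ evaluate a function at $X_1,\dots,X_m$, so that $K_m=EE^*$. Put

$$
f_0=E^*(K_m+\mu I)^{-1}\mathbf Y_m,\qquad A=I-E^*(K_m+\mu I)^{-1}E,\qquad\Phi(x)w=(A^{1/2}w)(x).
$$

The reproducing property gives $\Phi(x)\Phi(x)^*=V(x)$.

If $\mu>0$, then $A=(I+E^*E/\mu)^{-1}$. The quadratic $\|f\|^2+\|Ef-\mathbf Y_m\|^2/\mu$ has minimizer $f_0$ and minimum $S_m$. Hence $\Delta(f)=\langle f-f_0,A^{-1}(f-f_0)\rangle$, and we take $w=A^{-1/2}(f-f_0)$.

If $\mu=0$, then $A$ is the orthogonal projection onto $\ker E$. Also $f_0\perp\ker E$ and $\|f_0\|^2=S_m$. Finiteness of $\Delta(f)$ means that $f-f_0\in\ker E$, and we take $w=f-f_0$. ∎

*Proof of Proposition 2.* In (a), $f^*$ minimizes the quadratic above with $n$ in place of $m$, and the minimum is $S_n$. Dropping the residuals with $i>m$ proves the inequality. The minimum-norm interpolant has zero residuals and squared norm $S$, which proves the equality. In (b), comparing the objective (3) at $f^*$ and at this interpolant gives $\|f^*\|^2\le S$, as in Harutyunyan et al. (2023, Proposition 2). ∎

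In §A.2 and §A.3 we condition on the first $m$ examples and treat all $d\ge1$ together. Dividing $f_0$ and $w$ by $\gamma$, we may assume $\gamma=1$.

### A.2 The bound at a fixed scale

**Lemma 12.** Let $r_w(z)=r(z,f_w(x))$, where $|r(z,u)|\le b(z)\le1$ and $r(z,\cdot)$ is $\Lambda(z)$-Lipschitz in the Euclidean norm. Suppose that $D=P(\Lambda^2\operatorname{Tr}V)<\infty$. For $s>0$ and $\varepsilon\in(0,1]$, put

$$
U=\sup_w\Big\{(P-\widehat P)r_w-\frac{12s\|w\|^2}N\Big\}-\frac Ds-\varepsilon Pb^2 .
$$

Then $\mathbb P\big(U>(12+4\beta)/(\varepsilon N)\big)\le e^{-\beta}$ for all $\beta\ge0$.

*Proof.* Let $\boldsymbol\epsilon_i$ be independent vectors of $d$ uniform signs. By (F2) and Jensen's inequality, the class $\{r_w:\|w\|\le M\}$ has

$$
\mathfrak R\le\frac{\sqrt2M}N\,\mathbb E\Big\|\sum_{i>m}\Lambda(Z_i)\Phi(X_i)^*\boldsymbol\epsilon_i\Big\|\le M\sqrt{2D/N}.
$$

Thus $4\mathfrak R\le8sM^2/N+D/s$. For each integer $j\ge1$, apply (F1) with $M^2=j/(\varepsilon s)$, $B=Pb^2$, and $\beta+j$ in place of $\beta$. Using $\sqrt{2B(\beta+j)/N}\le\varepsilon B+(\beta+j)/(2\varepsilon N)$, we get

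$$
\sup_{\|w\|^2\le j/(\varepsilon s)}(P-\widehat P)r_w\le\frac Ds+\varepsilon B+\frac{12j+4\beta}{\varepsilon N}.
$$

The failure probabilities sum to at most $e^{-\beta}$. For a given $w$, use $j=\lfloor\varepsilon s\|w\|^2\rfloor+1$. ∎

**Lemma 13.** Fix $t>0$, $\theta\in(0,1]$ and $\beta\ge0$. With probability at least $1-2e^{-\beta}$, all $w$ satisfy

$$
\operatorname{err}(f_w)\le(1+\theta)\widehat L_1(f_w)+C\Big[\frac{t\|w\|^2}N+P\omega_t+\frac{1+\beta}{\theta N}\Big].
$$

*Proof.* Write $\omega=\omega_t$ and set

$$
s=24t,\qquad\varepsilon=\theta/24,\qquad\sigma^2=1/(144\,\theta t).
$$

*Step 1: Gaussian perturbation.* Choose orthonormal coordinates on $\mathcal H$. Let $\xi$ have i.i.d. standard normal coordinates, and let $\pi_w$ be the law of the sequence $W=w+\sigma\xi$. Then

$$
\mathrm{KL}(\pi_w\|\pi_0)=\|w\|^2/(2\sigma^2)=72\,\theta t\|w\|^2 .
$$

Define $\Phi(x)W$ by its coordinate series, and set it to zero if the series diverges. For each $x$, almost surely $f_W(x)=f_w(x)+\sigma G(x)$, where $G(x)=\Phi(x)\xi\sim\mathcal N(0,V(x))$.

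Let $\mathcal B_x$ be the event $\{\sigma\|G(x)\|_\infty>1/6\}$, which does not depend on $w$, and let $a(x)$ be its probability. Outside $\mathcal B_x$, the perturbation changes the margin by at most $1/3$, and by at most $1/6$ when $d=1$.

Put $\bar a=\min\{1,\sum_je^{-\theta t/V_{jj}}\}$. The tail bound $\mathbb P(|\mathcal N(0,1)|>u)\le e^{-u^2/2}$ gives

$$a\le\min\Big\{1,\sum_je^{-2\theta t/V_{jj}}\Big\}\le\bar a^2.$$

Since $e^{-u}\le1/u$, we also have $\theta\bar a\le\min\{1,\operatorname{Tr}V/t\}$. Therefore

$$
\theta a\le\omega,\qquad a\min\{1,\operatorname{Tr}V/t\}\le\omega. \tag{7}
$$

Directly from the definition of $\omega$,

$$
\min\{1,V/t\}\le e\,\omega\qquad\text{if }d=1\text{ and }V\ge\theta t. \tag{8}
$$

*Step 2: a surrogate loss.* Let $I(x)=\mathbf 1\{\operatorname{Tr}V(x)\le t\}$. Write $\rho_w(z)=\rho(f_w(x),y)$, and put

$$
\varphi_w=\phi_1(\rho_w),\qquad\psi_W=\min\{1,\max\{0,2-3\rho_W\}\}.
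$$

Thus $\psi_W=1$ if $\rho_W\le1/3$, and $\psi_W=0$ if $\rho_W\ge2/3$. Let $\chi_w=I\varphi_w$ if $d=1$, and $\chi_w=1$ if $d\ge2$. With $W=w+\sigma\xi$, define $F_w=h_w+r_w$ by

$$
h_w=\chi_w\,\mathbb E_\xi\psi_W,\qquad 
r_w=\begin{cases}\mathbb E_\xi\big[(\varphi_w-\chi_w\psi_W)\mathbf 1_{\mathcal B_x}\big]&\text{if }I(x)=1,\\-a(x)&\text{if }I(x)=0.\end{cases}
$$

We claim that, pointwise,

$$
\mathbf 1\{\rho_w\le0\}-4\omega\ \le\ F_w\ \le\ \begin{cases}\varphi_w&\text{if }d=1,\\\mathbf 1\{\rho_w\le1\}&\text{if }d\ge2.\end{cases} \tag{9}
$$

There are three cases.

- Suppose $I=1$. Then
$$F_w=\chi_w\,\mathbb E_\xi[\psi_W\mathbf 1_{\mathcal B_x^c}]+a\varphi_w\in[0,1]. \tag{10}$$
This equals $1$ if $\rho_w\le0$ and $0$ if $\rho_w>1$. When $d=1$ it is at most $\varphi_w$.
- Suppose $I=0$ and $d\ge2$. Then $F_w=\mathbb E_\xi\psi_W-a\in[-a,1]$. This is at least $1-2a$ if $\rho_w\le0$, and at most $0$ if $\rho_w>1$. By (7), $a\le\omega$.
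- Suppose $I=0$ and $d=1$. Then $F_w=-a$, and $1+a\le4\omega$ by (7) and (8).

This proves (9). In particular, $F_w+4\omega\ge0$.

*Step 3: the remainder.* We have $|r_w|\le a$. As functions of $f_w(x)$, with $\xi$ fixed, $\varphi_w$ and $\chi_w$ are $2$-Lipschitz and $\psi_{w+\sigma\xi}$ is $6$-Lipschitz. Lemma 12 therefore applies with $b=a$ and $\Lambda=10aI$. By (7), $D/s+\varepsilon Pb^2\le5P\omega$. With probability at least $1-e^{-\beta}$, for all $w$,

$$
(P-\widehat P)r_w\le\frac{12s\|w\|^2}N+5P\omega+\frac{12+4\beta}{\varepsilon N}. \tag{11}
$$

*Step 4: the randomized part.* Fix a sequence $W$, and apply Lemma 12 to the class $\{\chi_w\psi_W:w\in\mathcal H\}$. Here $\psi_W$ is a fixed function of $z$, so we may take

$$
b_W=\Lambda_W=I\psi_W\quad(d=1),\qquad b_W=\psi_W,\quad\Lambda_W=0\quad(d\ge2).
$$

Call the resulting bounded variable $U(W)$, and put $Z(W)=\varepsilon NU(W)/8-3/2$. Lemma 12 says that $2Z(W)$ is stochastically dominated by a standard exponential variable. Hence $\mathbb Ee^{Z(W)}\le2$, the expectation being over the sample.

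By Fubini's theorem and Markov's inequality, $\mathbb E_{\pi_0}e^{Z}\le2e^\beta$ with probability at least $1-e^{-\beta}$. On this event, (F3) gives $\mathbb E_{\pi_w}U\le8(72\theta t\|w\|^2+\beta+3)/(\varepsilon N)$ for all $w$. Since $h_w=\mathbb E_{W\sim\pi_w}[\chi_w\psi_W]$, the definition of $U$ yields

$$
(P-\widehat P)h_w\le\frac{12s\|w\|^2}N+P\Gamma_w+\frac{8(72\theta t\|w\|^2+\beta+3)}{\varepsilon N}, \tag{12}
$$

where $\Gamma_w=\mathbb E_{W\sim\pi_w}[\Lambda_W^2\operatorname{Tr}V/s+\varepsilon b_W^2]$.

*Step 5: bounding $\Gamma_w$ by the surrogate.* First,

$$
\Lambda_W^2\operatorname{Tr}V/s\le\varepsilon b_W+\omega .
$$

This is trivial if $d\ge2$ or $I=0$. Otherwise it follows from $V/s\le\varepsilon$ when $V\le\theta t$, and from (8) when $\theta t<V\le t$.

Second,

$$
\mathbb E_{\pi_w}b_W\le6(F_w+4\omega)+a .
$$

For $d\ge2$, the formulas in Step 2 give $\mathbb E_\xi\psi_W\le F_w+a$, which suffices. For $d=1$ and $I=0$, the left side is zero. For $d=1$ and $I=1$, suppose that $\psi_W>0$ outside $\mathcal B_x$. Then $\rho_w<2/3+1/6$, so $\varphi_w\ge1/6$. By (10), $\mathbb E_\xi[\psi_W\mathbf 1_{\mathcal B_x^c}]\le6F_w$, which again suffices.

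Combining these two estimates with (7),

$$
\Gamma_w\le2\varepsilon\big(6(F_w+4\omega)+a\big)+\omega\le\tfrac\theta2F_w+4\omega. \tag{13}
$$

*Step 6: conclusion.* Add (11) and (12), and substitute (13). This gives

$$
\big(1-\tfrac\theta2\big)PF_w\le\widehat PF_w+C\Big[\frac{t\|w\|^2}N+P\omega+\frac{1+\beta}{\theta N}\Big].
$$

By (9), $\widehat PF_w\le\widehat L_1(f_w)$ and $\operatorname{err}(f_w)\le PF_w+4P\omega$. The lemma follows because $(1-\theta/2)^{-1}\le1+\theta$. ∎

### A.3 Proof of Theorems 3 and 5

It remains to make Lemma 13 uniform in $t$ and to replace $P\omega_t$ by $\widehat P\omega_t$. Fix $\zeta>0$ and define

$$
T(t)=P\omega_t+\zeta/t,\qquad\widehat T(t)=\widehat P\omega_t+\zeta/t .
$$

Both functions are decreasing. By dominated convergence, $T$ is continuous and decreases strictly from $\infty$ to $0$. Hence there are numbers $t_1>t_2>\cdots$, tending to zero, with $T(t_j)=j/(\theta N)$. They do not depend on the last $N$ examples.

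Let $\beta=\ln(5/\delta)$. Apply Lemma 13 at each $t_j$, with $\beta+j$ in place of $\beta$. Except with probability $2e^{-\beta}\sum_{j\ge1}e^{-j}$, for all $j$ and $w$,

$$
\operatorname{err}(f_w)\le(1+\theta)\widehat L_1(f_w)+C\Big[\frac{t_j\|w\|^2}N+\frac{j+\beta}{\theta N}\Big]. \tag{14}
$$

Since $e^{-u}\le1-u/2$ on $[0,1]$, independence gives $\mathbb Ee^{-N\widehat T(t_j)}\le e^{-j/(2\theta)}$. By Markov's inequality, except with probability $e^{-\beta}\sum_{j\ge1}e^{-j/4}$,

$$
N\widehat T(t_j)\ge\frac j{4\theta}-\beta\qquad\text{for all }j. \tag{15}
$$

The two failure probabilities sum to less than $5e^{-\beta}=\delta$.

Given $t>0$, let $j$ be the least index with $t_j\le t$. If $j\ge2$, then $t<t_{j-1}$, so (15) gives

$$
\frac{j-1}{\theta N}\le4\widehat T(t_{j-1})+\frac{4\beta}N\le4\widehat T(t)+\frac{4\beta}N .
$$

The outer inequality is trivial for $j=1$. Substitute it into (14), use $t_j\le t$, and restore $\gamma$. By Lemma 11, we obtain (4) and (5) with an extra term $C\zeta/t$, where $C$ does not depend on $\zeta$.

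The events on which these weakened inequalities hold for all $f$ and $t$ are nested as $\zeta\downarrow0$. Each has probability at least $1-\delta$, and hence so does their intersection. Averaging over the first $m$ examples completes the proof. ∎

### A.4 Proof of Corollary 6 and of (6)

Write $\beta=\ln(2/\delta)$.

*Part (a).* The claim is trivial if $\beta>N$. Otherwise take $\theta=\sqrt{\beta/N}$, use $\omega_t\le\operatorname{Tr}V/t$ and $\widehat L_\gamma\le1$, and take the infimum over $t$.

*Part (b).* For all integers $a,b\ge1$, apply the theorem with

$$
\theta_{ab}=\min\Big\{1,\sqrt{2^a(b+\beta)/N}\Big\},\qquad\delta_{ab}=2^{-a-b}\delta .
$$

All these instances hold together with probability at least $1-\delta$. Given $f$, let $H=\ln(ed/\bar L)\ge1$. Choose $a$ with $2^{-a}<\bar L\le2^{1-a}$, and let $b=\lceil qH\rceil$. Then $a\le2H\le2b$, so $\ln(2/\delta_{ab})\le\beta+3b$.

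Take $\theta=\theta_{ab}$ and $t=2\hat\kappa H/\theta$. Then

$$
\frac{t\Delta(f)}{\gamma^2}\le\frac{2b}\theta,\qquad\omega_t(X_i)\le\frac{d\hat\kappa}t\cdot de^{-2H}\le\theta\bar L .
$$

It follows that

$$
\operatorname{err}(f)-\widehat L_\gamma(f)\le C\Big[\theta\bar L+\frac{b+\beta}{\theta N}\Big]\le C\Big[\sqrt{\frac{\bar L(b+\beta)}N}+\frac{b+\beta}N\Big].
$$

Finally, $(b+\beta)/N\le2\varepsilon$.

*Inequality (6).* This is the usual exchangeability argument for leverage scores. Put $V=V(X_{m+1})$. By the Schur complement formula, the last diagonal block of $K_{m+1}(K_{m+1}+\mu I)^{-1}$ is $V(V+\mu I)^{-1}$. Its trace is at least $\operatorname{Tr}V/(\mu+\operatorname{Tr}V)\ge\omega_\mu(X_{m+1})/2$. The $m+1$ diagonal blocks have the same expected trace. Their traces sum to at most $d_\mu$, by eigenvalue interlacing. The variables $\omega_\mu(X_i)$, $i>m$, are identically distributed, so (6) follows. ∎

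### A.5 Proof of Proposition 4

Let $\alpha(t)=\int e^{-t/v}d\nu(v)$. By continuity there is $t>0$ with $tr=3\alpha(t)$. Then $\varepsilon^*\le4\alpha(t)$.

For each atom $v$ of $\nu$, create $M_v=\lceil n\nu(v)v/t\rceil$ points of type $v$, each of probability $\nu(v)/M_v$. Let $v(x)$ be the type of $x$, and let $c_0$ be half the smallest atom. Put

$$
k(x,x')=c_0+(v(x)-c_0)\mathbf 1\{x=x'\},\qquad Y\equiv1 .
$$

Then $V(X)=k(X,X)\sim\nu$.

Let $U_v$ count the points of type $v$ that are absent from the sample. Its mean is $(1+o(1))M_ve^{-t/v}$. The absence indicators are negatively correlated, so its variance is at most its mean. By Chebyshev's inequality, $U_v=(1+o_{\mathbb P}(1))M_ve^{-t/v}$.

Let $f$ equal $1$ on the observed points and $0$ elsewhere. Then $\widehat L_1(f)=0$. Writing $f$ as the constant $1$ minus the indicators of the absent points gives

$$
\Delta(f)=\|f\|_{\mathcal H}^2\le\frac1{c_0}+\sum_v\frac{2U_v}v=(2+o_{\mathbb P}(1))\frac{n\alpha(t)}t .
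$$

This is at most $rn$ with probability tending to one. Finally, $\operatorname{err}(f)=\sum_vU_v\nu(v)/M_v$ converges in probability to $\alpha(t)\ge\varepsilon^*/4$. ∎

### A.6 Proofs for Section 3

*Proof of Proposition 7.* We argue as in Harutyunyan et al. (2023, Proposition 5). If $Y^*g(X)>0$, then $c(Y)=Y^*$. The student risk is therefore at most the teacher risk plus $\operatorname{err}(f^*)$. Apply Theorem 3 and Proposition 2(a). ∎

*Proof of Proposition 8.* The argument is a control variate construction in the style of Oates et al. (2017). Write $k_x=k(x,\cdot)$, and let $\Pi_j$ project onto the span of $k_{X_1},\dots,k_{X_j}$. We have $y=\mathbb E[u(X)k_X]\in\mathcal H$ and $S_j=\|\Pi_jy\|^2$. Put

$$
\hat y=\frac1{m-l}\sum_{l<i\le m}u(X_i)k_{X_i}.
$$

Since $(I-\Pi_m)\hat y=0$,

$$
S_n-S_m\le\|(I-\Pi_m)y\|^2=\|(I-\Pi_m)(y-\hat y)\|^2\le\|(I-\Pi_l)(y-\hat y)\|^2 .
$$

Given $X_{1:l}$, the vector $(I-\Pi_l)\hat y$ is an average of $m-l$ i.i.d. vectors with mean $(I-\Pi_l)y$. Their squared norms are $u(X_i)^2V_l(X_i)$. Bounding the variance by the second moment proves the claim. ∎

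*Proof of Corollary 9.* The training margins of $f^*$ are $|Y_i|$. Take $m=\lfloor n/2\rfloor$, $\theta=1$ and $t=\kappa\ln n$, so that $\omega_t\le1/n$. Proposition 8 with $l=0$ bounds the expected right side of (4) by

$$
C\Big(\gamma+\frac{\ln n}{\gamma^2n^2}+\frac1n\Big).
$$

Choose $\gamma=(n^{-2}\ln n)^{1/3}$ and apply Markov's inequality.

For the lower estimates, the following hold with probability tending to one:

- $\operatorname{Tr}K\ge cn$;
- $\kappa S\ge\max_iY_i^2\ge c$;
- for both $\gamma_0=n^{-1/4}$ and $\gamma_0=n^{-1/3}$, at least $c\gamma_0n$ targets satisfy $|Y_i|\le\gamma_0/2$.

If $\gamma\ge\gamma_0$, the empirical loss is $\Omega(\gamma_0)$. If $\gamma\le n^{-1/4}$, the complexity term of (1) is $\Omega(n^{-1/4})$. If $\gamma\le n^{-1/3}$, the term $q/n$ in (2) is $\Omega(n^{-1/3})$. ∎

### A.7 Proof of Proposition 10

Put $h=n^{-1/p}$. Two kernels with the same RKHS dominate each other up to constants in the positive semidefinite order (Aronszajn, 1950). The Laplace kernel on $\mathbb R^{p+1}$ has Fourier transform proportional to $(1+\|\xi\|^2)^{-(p+2)/2}$. By the Sobolev trace theorem, $\mathcal H=H^{(p+1)/2}(\mathbb S^p)$, with equivalent norms.

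*Conditional variances.* For $l\ge1$,

$$V_l(x)\le\min_{i\le l}\|k_x-k_{X_i}\|^2\le C\min_{i\le l}\|x-X_i\|.$$

A cap of Euclidean radius $r\le2$ has measure $\asymp r^p$. Hence, for all $x$ and $r>0$,

$$
\mathbb P(V_l(x)>r)\le e^{-clr^p}. \tag{16}
$$

For $\alpha\in(0,1/2]$, take $r=(\ln(1/\alpha)/(cm))^{1/p}$ and $t_\alpha=r\ln(1/\alpha)$. Separating the cases $v_i\le r$ and $v_i>r$ gives

$$
t_\alpha\le Ch\ln^{1+1/p}(1/\alpha),\qquad\mathbb E\,\omega_{t_\alpha}(X_i)\le2\alpha\quad(i>m). \tag{17}
$$

*Soft targets.* By rotation invariance and the description of $\mathcal H$, the integral operator of $k$ has eigenvalue $\asymp(1+j)^{-(p+1)}$ on spherical harmonics of degree $j$. The target function is smooth, so it has the form required in Proposition 8, with $u\in L^2$. Also $\mathbb P(|Y|\le\gamma)\asymp\gamma$. The lower estimates now follow as in Corollary 9.

Take $l=\lfloor m/2\rfloor$. By (16), $\sup_x\mathbb EV_l(x)\le Ch$, so $\mathbb E[S_n-S_m]\le Ch/n$. By (17) with $\alpha=1/n$, the expected right side of (4) is at most

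$$
C\Big(\gamma+\frac{(n^{-2}\ln n)^{1+1/p}}{\gamma^2}+\frac1n\Big).
$$

Choose $\gamma=(n^{-2}\ln n)^{(p+1)/(3p)}$, which is at least $1/n$, and apply Markov's inequality.

*A lower bound on $K$.* Let $r_i=\min_{j\ne i}\|X_i-X_j\|\le2$. We claim that

$$
K\succeq c\,\operatorname{diag}(r_1,\dots,r_n). \tag{18}
$$

We use the standard Fourier method (Wendland, 2005, Chapter 12). Let $b\ne0$ be smooth and supported in the unit ball of $\mathbb R^{p+1}$. The rapid decay of its Fourier transform $\hat b$ gives

$$
\int_0^1r^{p+1}|\hat b(r\xi)|^2\,dr\le C(1+\|\xi\|^2)^{-(p+2)/2}.
$$

By Fourier inversion and Plancherel's identity, every $a\in\mathbb R^n$ therefore satisfies

$$
a^\top Ka\ge c\int_0^1r^{-(p+1)}\Big\|\sum_ia_i\,b\Big(\frac{\cdot-X_i}r\Big)\Big\|_{L^2(\mathbb R^{p+1})}^2dr .
$$

If $r<r_i/2$, the support of the $i$th summand is disjoint from all the others. It then contributes $a_i^2r^{p+1}\|b\|_{L^2}^2$ to the squared norm. Integrating over $r$ proves (18).

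A union bound gives $\mathbb P(r_i\le r\mid X_i,Y_i)\le Cnr^p$. Since $p\ge2$, it follows that $\mathbb E[r_i^{-1}\mid X_i,Y_i]\le C/h$.

*Noisy labels: the upper estimate.* Let $\varsigma:\mathbb R\to[-1,1]$ be smooth and equal to the sign function outside $[-1,1]$. Put $g_h(x)=\varsigma(x^{(1)}/h)$. Its derivatives of order $j\ge1$ are $O(h^{-j})$ and are supported in a band of measure $O(h)$. Thus $\|g_h\|_{H^j}^2\le C_jh^{1-2j}$ for integers $j\ge1$. Interpolating between integer orders gives $\|g_h\|_{\mathcal H}^2\le Ch^{-p}=Cn$.

The residuals $e_i=Y_i-g_h(X_i)$ satisfy $\mathbb Ee_i^2\le C(\eta+h)\le C\eta$. By (18),

$$
\mathbb ES\le2\|g_h\|_{\mathcal H}^2+C\sum_i\mathbb E\frac{e_i^2}{r_i}\le C\Big(n+\frac{\eta n}h\Big)\le\frac{C\eta n}h .
$$

At $\gamma=1$ the ramp loss is zero. Use $\Delta(f^*)\le S$, then (17) with $\alpha=\eta$, and then Markov's inequality. This shows that (4) is $O(\eta\ln^{1+1/p}(1/\eta))$ with probability at least $0.99$.

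*Noisy labels: the lower estimates.* Let $f_{i-1}$ be the minimum-norm interpolant of the first $i-1$ examples. The Schur complement formula gives (Liang and Recht, 2023)

$$
S_i-S_{i-1}=\frac{(Y_i-f_{i-1}(X_i))^2}{V_{i-1}(X_i)} .
$$

By (16) and Markov's inequality, there is $C_1$ such that the set $\{x:V_m(x)\le C_1h\}$ has measure at least $1/2$ with probability at least $0.99$. Condition on first $m$ examples for which this holds.

Let $i>m$, so that $V_{i-1}\le V_m$. Given the past and $X_i$, the label $Y_i$ takes each of the values $\pm1$ with probability at least $\eta$. One of these values is at distance at least $1$ from $f_{i-1}(X_i)$. Hence, given the past, $S_i-S_{i-1}\ge1/(C_1h)$ with probability at least $\eta/2$.

The number of such indices stochastically dominates a $\mathrm{Binomial}(N,\eta/2)$ variable, and $N\eta\ge\sqrt n/2$. Thus, for large $n$, with probability at least $0.98$,

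$$
S\ge c\,\eta n/h\ge cn .
$$

Also $\operatorname{Tr}K\asymp n$, and all training margins equal $1$. If $\gamma\ge2$, the empirical losses in (1) and (2) are at least $1/2$. If $\gamma<2$, their complexity terms are $\Omega(1)$.

Finally, the union bound for $r_i$ and Markov's inequality show that, with probability at least $0.99$, at least half of the $r_i$ exceed $ch$. By (18), $K$ then has at least $n/2$ eigenvalues above $ch$, so $d_\mu\ge cn\min\{1,h/\mu\}$. Consequently, for every $\mu>0$,

$$
\frac{\mu S+d_\mu}n\ge c\Big(\frac{\eta\mu}h+\min\Big\{1,\frac h\mu\Big\}\Big)\ge c\sqrt\eta .
$$

A union bound over these events completes the proof. ∎
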